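# On the tightness of polynomial decomposition functions in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the tightness of a polynomial mixed monotone decomposition function depends on its degree $r$ and on the number of variables $n$. Tightness is measured by the width of the enclosure obtained over the cube $[-1,1]^n$. For quadratic functions, it is shown that the best decomposition function of degree $r\ge2$ overestimates the true range, in the worst case, by the factor $n^{1/(2\lceil r/2\rceil)}$, up to a factor polynomial in $r$. A dimension-free guarantee therefore requires degree $\Omega(\log n/\log\log n)$. Such a guarantee is achieved by a global decomposition function of degree $O(\log n)$ that is computed from one semidefinite program. For polynomials of degree $2\le d\le r$, the optimal exponent is $(d-1)/(2\lceil r/2\rceil)$ when the width is compared with a realization norm in place of the true range. This replacement cannot be avoided: there are cubic forms whose range is overestimated by a factor $\Omega(n^{1/4}/(r^9\log^2n))$ by every decomposition function of degree $r$.

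## 1 Introduction

A decomposition function for $f$ is a function $g(x,y)$ that increases with $x$, decreases with $y$, and equals $f$ on the diagonal. Two evaluations of $g$ enclose the image of a box, and iterating them gives a monotone system that bounds the trajectories of $f$. This is the basis of efficient methods for reachable sets, invariant sets and finite abstractions [3, 9]. These methods are most attractive when the state dimension is large, so it matters how their conservatism grows with the dimension.

A tight decomposition function always exists, but each evaluation is a global optimization problem [4, 21]. Its closed form can have exponentially many pieces [4]. Evaluable alternatives have been built from Jacobian bounds [20], remainder forms [12], piecewise polynomials [3] and differences of monotone neural networks [10].

Tahir [18] proved that every polynomial has a global polynomial decomposition function. In one variable, his construction splits a Gram matrix of the derivative, and an example shows that it can be much tighter than Jacobian bounds. In several variables it treats one monomial at a time. He left open how to find the tightest decomposition function and how best to handle multivariate polynomials. None of the evaluable constructions above comes with a dimension-free guarantee. Already for quadratics, Jacobian bounds and monomial-by-monomial constructions can lose a factor of order $\sqrt n$, and every difference of monotone functions can be forced to lose a factor of order $\log n$ (see §7).

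The contribution of this paper is the optimal trade-off between degree, dimension and worst-case tightness. Let $\bar r$ denote $r$ rounded up to an even number. For quadratics on a cube, the loss at a fixed degree $r$ has exact order $n^{1/\bar r}$. It is $n^{1/2}$ at degree 2, $n^{1/4}$ at degrees 3 and 4, $n^{1/6}$ at degrees 5 and 6, and so on. At degree $O(\log n)$ the loss is an absolute constant, even for global decomposition functions. For polynomials of degree $d$, the order is $n^{(d-1)/\bar r}$ relative to a realization norm, which is equivalent to the range when $d=2$. Finally, it is shown that the quadratic case is special: for some cubics, a bounded loss relative to the true range requires a degree that is a power of $n$. The lower bounds apply to all polynomial decomposition functions, whether or not they have sum of squares certificates.

## 2 Preliminaries

### 2.1 Notation

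The cube $[-1,1]^n$ is denoted by $\mathcal B$, and any box with nonempty interior can be reduced to it by scaling and translation. The length of the range of $p$ is $\operatorname{osc}(p)=\max_{\mathcal B}p-\min_{\mathcal B}p$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the maximum norm by $\|\cdot\|_\infty$, the all-ones vector by $\mathbf 1$, the canonical basis by $e_i$, and the entrywise product by $\circ$. Vector inequalities are entrywise, and "increasing" means nondecreasing in every variable.

A form is a homogeneous polynomial. A polynomial is multilinear if it has degree at most one in each variable. Degrees are total degrees, and $\bar r=2\lceil r/2\rceil$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.2 Polynomials and their realizations

**Definition 1.** A *realization* of a form $p$ of degree $k\ge1$ is an identity
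$$p(x)=\eta^\top D(x)V_1D(x)\cdots V_{k-1}D(x)\zeta,\qquad \|V_l\|\le1, \tag{1}$$
where $D(x)$ is a diagonal matrix of any size whose diagonal entries are taken from $x_1,\dots,x_n$. The *cost* of the realization is $\|\eta\|\|\zeta\|$, and $\gamma(p)$ is the infimum of the costs. The *realization norm* of a polynomial with homogeneous parts $p_0,\dots,p_d$ is $\gamma(p)=\sum_{k\ge1}\gamma(p_k)$.

Clearly $\operatorname{osc}(p)\le2\gamma(p)$. Taking a direct sum over the monomials shows that $\gamma(p)$ is at most the sum of the absolute values of the coefficients. Factorizations of the form (1) are the ones behind the completely bounded norm [6], which can be computed for tensors by semidefinite programming [11].

The next lemma is a standard consequence of Grothendieck's inequality (cf. [2]).

**Lemma 1.** *If $p$ has degree at most two, then $\gamma(p)\le2.3\operatorname{osc}(p)$. If $p_2(x)=x^\top Ax$ with $A$ symmetric, then the program*
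$$\text{minimize }\operatorname{tr}\Lambda\quad\text{subject to}\quad-\Lambda\preceq A\preceq\Lambda,\quad\Lambda\text{ diagonal} \tag{2}$$
*has value at most $1.783\operatorname{osc}(p)$, and every feasible $\Lambda$ gives a realization of $p_2$ of cost $\operatorname{tr}\Lambda$.*

*Proof.* For $u,v\in\mathcal B$,
$$u^\top Av=p_2\big(\tfrac{u+v}2\big)-p_2\big(\tfrac{u-v}2\big)\le\operatorname{osc}(p_2)\le\operatorname{osc}(p).$$
Grothendieck's factorization theorem [16] gives unit vectors $\alpha,\beta$ such that, for all $x,y\in\mathbb R^n$,
$$|x^\top Ay|\le K_G\Big(\max_{u,v\in\mathcal B}u^\top Av\Big)\|\alpha\circ x\|\|\beta\circ y\|,$$
where $K_G<1.783$. Hence $\Lambda_{ii}=K_G\operatorname{osc}(p)(\alpha_i^2+\beta_i^2)/2$ is feasible.

Given a feasible $\Lambda$, take $D(x)=\operatorname{diag}(x)$, $\eta=\zeta=\Lambda^{1/2}\mathbf 1$ and $V_1=\Lambda^{-1/2}A\Lambda^{-1/2}$. Indices with $\Lambda_{ii}=0$ correspond to zero rows of $A$ and are omitted. Finally, $\gamma(p_1)\le\max_{\mathcal B}p_1\le\operatorname{osc}(p)/2$. ∎

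### 2.3 Polynomial inequalities

If a univariate polynomial $u$ of degree at most $r$ satisfies $|u|\le1$ on $[-1,1]$, then $|u'(0)|\le r$ (Bernstein's inequality) and $|u'|\le r^2$ on $[-1,1]$ (Markov's inequality) [8]. Two multivariate estimates will also be needed.

**Lemma 2.** *Let $S$ have degree at most $r$ and satisfy $|S|\le1$ on $[-1,1]^m$.*

1. *On this cube, $S$ is $2r^2$-Lipschitz with respect to $\|\cdot\|_\infty$.*
2. *The absolute values of the coefficients of $S$ sum to at most $4^m6^r$.*

*Proof.* For $x,u$ in the cube, Markov's inequality on the segments from $x$ to $\pm u$ gives $|\nabla S(x)^\top(\pm u-x)|\le2r^2$. Subtracting gives $|\nabla S(x)^\top u|\le2r^2$, which is the first claim.

For the second claim, expand $S$ in products of Chebyshev polynomials. There are at most $2^{r+m}$ products, and each has a coefficient of modulus at most $2^m$. The monomial coefficients of each product have absolute sum at most $3^r$. ∎

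## 3 Background on Mixed Monotonicity

**Definition 2** (cf. [18, 20]). A function $g:\mathcal X\times\mathcal X\to\mathbb R$ is a *decomposition function for $p$ on $\mathcal X$* if

1. $g(x,x)=p(x)$ for all $x\in\mathcal X$;
2. $g(\cdot,y)$ is increasing for every $y\in\mathcal X$; and
3. $-g(x,\cdot)$ is increasing for every $x\in\mathcal X$.

Here $\mathcal X$ is $\mathcal B$ or $\mathbb R^n$, and in the second case $g$ is called global. Equivalently,
$$g(x,y)=q(x,-y),\quad\text{where $q$ is increasing and }q(x,-x)=p(x). \tag{3}$$

The image of a box $[\underline x,\overline x]$ lies in $[g(\underline x,\overline x),g(\overline x,\underline x)]$. The width of this enclosure for the whole cube is
$$w(g)=g(\mathbf 1,-\mathbf 1)-g(-\mathbf 1,\mathbf 1).$$
It is also the length of the range of $g$ on $\mathcal B\times\mathcal B$. One always has $w(g)\ge\operatorname{osc}(p)$, with equality for the tight decomposition function. The quantity studied in this paper is
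$$w_r(p)=\inf\{w(g): g\text{ is a polynomial decomposition function for $p$ on }\mathcal B,\ \deg g\le r\}.$$

The upper bounds will be proved for $\operatorname{Lip}(g)$, the Lipschitz constant of $g$ on $\mathcal B\times\mathcal B$ with respect to $\|\cdot\|_\infty$. This controls every box in $\mathcal B$, because
$$g(\overline x,\underline x)-g(\underline x,\overline x)\le\operatorname{Lip}(g)\|\overline x-\underline x\|_\infty. \tag{4}$$
In particular, $w(g)\le2\operatorname{Lip}(g)$.

## 4 Tightness of Polynomial Decomposition Functions

The main result is the following pair of matching bounds.

**Theorem 1.** *Let $n\ge1$ and $r\ge d\ge2$.*

*(a) Every polynomial $p$ of degree at most $d$ has a polynomial decomposition function $g$ on $\mathcal B$ of degree at most $r$ with*
$$\operatorname{Lip}(g)\le6\cdot4^d\,n^{(d-1)/\bar r}\,\gamma(p).$$

*(b) There is a form $p$ of degree $d$ with $\gamma(p)\le1$ and*
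$$w_r(p)\ge r^{-Cd}\,n^{(d-1)/\bar r}.$$

Since $\gamma$ and $\operatorname{osc}$ are equivalent for quadratics by Lemma 1, the following is immediate.

**Corollary 1.** *For $r\ge2$, with the supremum taken over nonconstant polynomials of degree at most two in $n$ variables,*
$$r^{-C}n^{1/\bar r}\le\sup_p\frac{w_r(p)}{\operatorname{osc}(p)}\le Cn^{1/\bar r}.$$
*The supremum is bounded if $r\ge\log n$. It can remain bounded as $n\to\infty$ only if $r=\Omega(\log n/\log\log n)$.*

Part (a) is proved in this section and part (b) in §5.

### 4.1 Constructing decomposition functions from realizations

The construction turns a realization into a sequence of forms whose generating function is increasing. The resolvent identity behind it is familiar from the theory of operator monotone functions of several variables [5]. Here it is arranged so that only one form survives on the diagonal.

**Lemma 3.** *Let a nonzero form $p$ of degree $k\ge1$ have a realization of cost $\gamma_0$. Then there are forms $h_m$ of degree $m+1$ on $\mathbb R^{2n}$, $m\ge0$, with the following properties.*

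1. *$h_{k-1}(x,-x)=p(x)$, and $h_m(x,-x)=0$ for $m\ne k-1$.*
2. *$|\nabla h_m(z)^\top u|\le(m+1)\gamma_0\|z\|_\infty^m\|u\|_\infty$ for all $z,u$.*
3. *$\sum_{m\ge0}s^m\partial_ih_m(z)\ge0$ for every $i$ whenever $|s|\|z\|_\infty<1$.*

*Proof.* Rescale so that $\|\eta\|^2=\|\zeta\|^2=\gamma_0$. Replace $D(x)$ by the direct sum of $k$ copies of itself, place $\eta$ in the first block and $\zeta$ in the last, and let $V$ have $V_l$ in block $(l,l+1)$ and zeros elsewhere. Then $\|V\|\le1$, and $\eta^\top D(x)(VD(x))^m\zeta$ equals $p(x)$ for $m=k-1$ and vanishes otherwise.

For $z=(z',z'')\in\mathbb R^{2n}$, define
$$Z=\frac12\begin{bmatrix}D(z'+z'')&D(z'-z'')\\D(z'-z'')&D(z'+z'')\end{bmatrix},\qquad U=\begin{bmatrix}0&V^\top\\V&0\end{bmatrix},\qquad\xi=\begin{bmatrix}\eta\\\zeta\end{bmatrix},$$
and
$$h_m(z)=\tfrac12\,\xi^\top Z(UZ)^m\xi.$$
Write $Z=\sum_{i=1}^{2n}z_i\Pi_i$. The $\Pi_i$ are orthogonal projections with mutually orthogonal ranges, so $\|Z\|\le\|z\|_\infty$. The three properties are now checked in turn.

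1. At $z=(x,-x)$, the diagonal blocks of $Z$ vanish and $UZ=\operatorname{diag}(V^\top D(x),VD(x))$. Hence $h_m(x,-x)=\eta^\top D(x)(VD(x))^m\zeta$.
2. The product rule gives $m+1$ terms, each of modulus at most $\frac12\|\xi\|^2\|z\|_\infty^m\|u\|_\infty$.
3. Put $v_a=(UZ)^a\xi$. Since $U$ and $Z$ are symmetric, $\partial_ih_m=\frac12\sum_{a+b=m}v_a^\top\Pi_iv_b$. Therefore
$$\sum_{m\ge0}s^m\partial_ih_m=\tfrac12\big\|\Pi_i(I-sUZ)^{-1}\xi\big\|^2\ge0.\qquad∎$$

**Remark 1.** For any weights $\mu_m$, the derivative of $\sum\mu_mh_m$ is formally $\frac12\sum\mu_{a+b}v_a^\top\Pi_iv_b$. This is a Gram matrix representation as in [18], with the vectors $v_a$ in place of the monomials $x^a$ and a Hankel Gram matrix. In §5, an almost positive semidefinite Hankel matrix is extracted from an arbitrary increasing polynomial. This is why the two bounds match.

*Proof of Theorem 1(a).* Decomposition functions can be added, so it suffices to treat a nonzero form of degree $1\le k\le d$ with a realization of cost $\gamma_0$. Put
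$$\varepsilon=\tfrac14n^{-1/\bar r},\qquad\mu_m=\varepsilon^m+2^{-r}(-2\varepsilon)^m.$$
For $m<r$, one has $\frac12\varepsilon^m\le\mu_m\le\frac32\varepsilon^m$. If $r$ is odd, then $\mu_r=0$. For $m\ge\bar r$, one has $|\mu_m|\le2(2\varepsilon)^m\le2^{1-m}/n$. Consequently,
$$\sum_{m\ge r}(m+1)|\mu_m|\le\frac2n\sum_{m\ge2}(m+1)2^{-m}=\frac4n. \tag{5}$$

Define the polynomial
$$q(z)=\frac1{\mu_{k-1}}\Big(\sum_{m<r}\mu_mh_m(z)+\frac{4\gamma_0}n\sum_{i=1}^{2n}z_i\Big),$$
which has degree at most $r$. The first property in Lemma 3 gives $q(x,-x)=p(x)$.

Let $\|z\|_\infty\le1$. The third property, with $s=\varepsilon$ and $s=-2\varepsilon$, gives $\sum_{m\ge0}\mu_m\partial_ih_m(z)\ge0$. By the second property and (5), deleting the terms with $m\ge r$ changes this sum by at most $4\gamma_0/n$. Hence $\partial_iq(z)\ge0$, and (3) defines a decomposition function $g$ on $\mathcal B$.

The second property also gives
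$$\operatorname{Lip}(g)\le2\varepsilon^{1-k}\Big(\frac32\sum_{m\ge0}(m+1)4^{-m}+8\Big)\gamma_0=\frac{16}3\,4^kn^{(k-1)/\bar r}\gamma_0.$$
Choosing $\gamma_0\le\frac98\gamma(p)$ completes the proof. ∎

### 4.2 Global decomposition functions

At logarithmic degree, monotonicity on all of $\mathbb R^n$ can be obtained without giving up the dimension-free bound.

**Theorem 2.** *Every polynomial $p$ of degree at most $d$ has a polynomial decomposition function $g$ on $\mathbb R^n$ of degree at most $2\lceil\log_2n\rceil+2d+1$ with $\operatorname{Lip}(g)\le48^d\gamma(p)$. In particular, $w(g)\le C\operatorname{osc}(p)$ if $p$ is quadratic.*

*Proof.* Again it suffices to treat a form of degree $1\le k\le d$ with a realization of cost $\gamma_0$. Let $r=2\lceil\log_2n\rceil+2d$, $\varepsilon=1/48$ and $t=\|z\|_\infty$. For every $z\in\mathbb R^{2n}$,
$$\sum_{m<r}\varepsilon^m\partial_ih_m(z)\ge-2\gamma_0(t/12)^r. \tag{6}$$
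To see this, note that the $m$th term has modulus at most $\gamma_0(m+1)4^{-m}(t/12)^m$ and that $\sum_m(m+1)4^{-m}<2$. If $t\ge12$, sum these bounds over $m<r$. If $t<12$, the full series is nonnegative by Lemma 3, and it suffices to sum the bounds over $m\ge r$.

Now let
$$\psi(z)=\sum_{i,l=1}^{2n}\Big(\frac{z_i+z_l}2\Big)^{r+1}.$$
Since $r+1$ is odd, $\psi(x,-x)=0$. The identity $z_l=2\cdot\frac{z_i+z_l}2-\frac{z_i+z_i}2$ shows that $\max_l|\frac{z_i+z_l}2|\ge t/3$ for each $i$. Therefore
$$\partial_i\psi(z)=(r+1)\sum_l\Big(\frac{z_i+z_l}2\Big)^r\ge(t/3)^r.$$
Together with (6), this shows that
$$q=\varepsilon^{1-k}\Big(\sum_{m<r}\varepsilon^mh_m+2\gamma_04^{-r}\psi\Big)$$
is increasing on $\mathbb R^{2n}$, and $q(x,-x)=p(x)$.

On the cube, $\psi$ has Lipschitz constant at most $4n^2(r+1)\le4^r$. Hence $\operatorname{Lip}(g)\le4\cdot48^{k-1}\gamma_0$, and it suffices to take $\gamma_0\le2\gamma(p)$. ∎

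For a quadratic, the only optimization required is the $n\times n$ program (2), which is solved once. Each evaluation of $g$ then takes $O(n^2\log n)$ arithmetic operations, since the $h_m$ are obtained by repeated matrix-vector products.

## 5 Optimality of the Exponent

The lower bound rests on a restriction satisfied by all increasing polynomials of low degree. Given a symmetric $N\times N$ matrix $H$ and a polynomial $q$ on $\mathbb R^N$, define
$$M_k(q)=\sum_{i_0,\dots,i_k}H_{i_0i_1}H_{i_1i_2}\cdots H_{i_{k-1}i_k}\,\partial_{i_0}\cdots\partial_{i_k}q(0),\qquad k\ge0.$$

**Proposition 1.** *Let $r\ge2$ be even and $N\ge r^{50r}$. Suppose that $\|H\|\le1$ and $|H_{ij}|\le N^{-1/2}$ for all $i,j$. If $q:[-1,1]^N\to[0,1]$ is an increasing multilinear polynomial of degree at most $r$, then*
$$|M_k(q)|\le Cr^4\big(r^{50}N^{-1/r}\big)^k,\qquad1\le k<r.$$

The proposition is proved by averaging the inequalities $\partial_jq\ge0$ over products of correlated Gaussian vectors. Test distributions of this kind come from work on the Forrelation problem in quantum query complexity [1, 7, 17, 19]. Here several of them, of different lengths, are attached to the coordinate $j$ and superposed.

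### 5.1 Gaussian averages of bounded polynomials

Gaussian vectors leave the cube, where nothing is known about the sign of $\partial_jq$. The next lemma shows that this is harmless when the correlations are small.

**Lemma 4.** *Let $\Gamma\in\mathbb R^m$ be a centered Gaussian vector with covariance $\Sigma$, where $\Sigma_{ii}=1$ and $|\Sigma_{ij}|\le\rho$ for $i\ne j$. Let $K\ge\ell\ge1$ be integers. If $F$ is multilinear of degree at most $\ell$ and $0\le F\le1$ on $[-2K,2K]^m$, then $\mathbb EF(\Gamma)$ is within $(m+1)^\ell(\ell^2\rho)^{K+1}$ of $[0,1]$.*

*Proof.* By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$ of total variation at most $K$ such that $\int u\,d\nu=u'(0)$ whenever $\deg u\le K$. Put
$$\varphi(t)=\int e^{\omega^2/2}\sin(\omega t)\,d\nu(\omega).$$
The function $\varphi$ and all its derivatives are bounded by $2K$. For a standard normal variable $X$ and $0\le k\le K$,
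$$\mathbb E\varphi^{(k)}(X)=\sin(k\pi/2)\int\omega^k\,d\nu(\omega).$$
This equals $1$ for $k=1$ and $0$ otherwise, exactly as for the identity function in place of $\varphi$.

Let $\Gamma^s$ be centered Gaussian with covariance $(1-s)I+s\Sigma$. For an index set $S$ with $|S|\le\ell$, put
$$\Phi(s)=\mathbb E\Big[\prod_{i\in S}\varphi(\Gamma_i^s)-\prod_{i\in S}\Gamma_i^s\Big].$$
By the Gaussian interpolation formula, differentiating in $s$ amounts to applying $\sum_{i<j}\Sigma_{ij}\partial_i\partial_j$ inside the expectation. After $k$ applications, each variable has been differentiated at most $k$ times. The coordinates of $\Gamma^0$ are independent, so $\Phi^{(k)}(0)=0$ for $k\le K$.

After $K+1$ applications the second product vanishes. Taylor's theorem thus gives
$$|\Phi(1)|\le(\ell^2\rho)^{K+1}(2K)^{|S|}.$$
The coefficient of $\prod_{i\in S}x_i$ in $F$ has modulus at most $(2K)^{-|S|}$, as is seen by averaging over the vertices of the cube. There are at most $(m+1)^\ell$ sets $S$, and $F(\varphi(\Gamma_1),\dots,\varphi(\Gamma_m))\in[0,1]$. Summing over $S$ proves the claim. ∎

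### 5.2 Proof of Proposition 1

Write $M_k=M_k(q)$ and $\sigma=r/2$. Since $q$ is multilinear and increasing, $0\le\partial_jq\le1$ on the cube. Bernstein's inequality applied to $t\mapsto q(t\mathbf 1)$ gives $0\le M_0\le r$. The degree bound gives $M_r=0$.

For $1\le a\le\sigma$, define the commuting differential operators
$$L_{j,a}=\sum_{i_1,\dots,i_a}H_{ji_1}H_{i_1i_2}\cdots H_{i_{a-1}i_a}\,\partial_{i_1}\cdots\partial_{i_a},$$
and the polynomial
$$P(\theta)=\sum_{j=1}^N\Big[\exp\Big(\sum_{a=1}^\sigma\theta_aL_{j,a}\Big)\partial_jq\Big](0).$$
Since $H$ is symmetric, two index sequences of lengths $a$ and $b$ starting at $j$ join into one of length $a+b$. Hence
$$P(\theta)=M_0+\sum_aM_a\theta_a+\frac12\sum_{a,b}M_{a+b}\theta_a\theta_b+(\text{terms of degree}\ge3). \tag{7}$$
Moreover, a monomial $\theta^\alpha$ can occur in $P$ only if $\sum_aa\alpha_a<r$.

**Step 1: $P$ is almost nonnegative on a large cube.** Put $\kappa=r^{-9}$ and $R=\kappa^r\sqrt N$. It will be shown that
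$$-1\le P(\theta)\le N+1\qquad\text{for }\|\theta\|_\infty\le R. \tag{8}$$

Fix $j$ and such a $\theta$. For $1\le l<a\le\sigma$, take independent centered Gaussian pairs $(X^{a,l},Y^{a,l})\in\mathbb R^{2N}$ with covariance $\left[\begin{smallmatrix}I&H\\H&I\end{smallmatrix}\right]$. Let $z^1=\theta_1He_j$, and for $a\ge2$ let
$$z^a=\theta_a\kappa^{2-2a}(He_j)\circ(\kappa X^{a,1})+\sum_{l=1}^{a-2}(\kappa Y^{a,l})\circ(\kappa X^{a,l+1})+\kappa Y^{a,a-1}.$$

For one Gaussian pair and index sets $S,T$, Wick's formula gives
$$\mathbb E\prod_{i\in S}X_i\prod_{i\in T}Y_i=\sum_{\text{bijections }\pi:S\to T}\ \prod_{i\in S}H_{i\pi(i)}.$$
It follows that $\mathbb E\prod_{i\in S}z_i^a$ is a sum over the partitions of $S$ into ordered $a$-tuples. Each tuple $(i_1,\dots,i_a)$ contributes the factor $\theta_aH_{ji_1}\cdots H_{i_{a-1}i_a}$, the powers of $\kappa$ having cancelled. The same sum is the value at the origin of $\exp(\theta_aL_{j,a})\prod_{i\in S}x_i$.

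By linearity and translation, $\mathbb Ef(x+z^a)=[\exp(\theta_aL_{j,a})f](x)$ for every multilinear $f$, and the result is again multilinear. The $z^a$ are independent, so the $j$th summand of $P(\theta)$ equals
$$\mathbb E\,\partial_jq(z^1+\dots+z^\sigma).$$

The expression inside this expectation is a multilinear polynomial $F$ of degree at most $2r$ in $m\le r^2N$ Gaussian variables. Suppose that all these variables lie in $[-40r,40r]$. Then each coordinate of $z^1+\dots+z^\sigma$ is a sum of at most $r^2$ terms of modulus at most $r^{-2}$, because $40r\kappa\le r^{-2}$ and $|\theta_a|\kappa^{2-2a}N^{-1/2}\le\kappa^2$. Hence $0\le F\le1$ there.

Apply Lemma 4 with $\ell=2r$, $K=20r$ and $\rho=N^{-1/2}$. Since $m+1\le N^2$ and $\ell^2\rho\le N^{-1/4}$, the error is at most $N^{4r-5r}\le1/N$. Summing over $j$ gives (8).

**Step 2: an almost positive semidefinite Hankel matrix.** Put
$$\varepsilon=r^{50}N^{-1/r}\le1,\qquad m_k=\varepsilon^{-k}M_k,\qquad Q(\phi)=P(\varepsilon^{-1}\phi_1,\dots,\varepsilon^{-\sigma}\phi_\sigma).$$
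The goal is to show that $|m_k|\le Cr^4$.

Let $\|\phi\|_\infty\le r^2$. Since $r^2\varepsilon^{-\sigma}=r^{2-25r}\sqrt N\le R$, (8) gives $Q(\phi)\ge-1$. By (8) and Lemma 2, the coefficients $c_\alpha$ of $P$ satisfy $\sum|c_\alpha|R^{|\alpha|}\le2N\cdot12^r$. Using $\sum_aa\alpha_a<r$, the terms of degree at least four contribute to $Q(\phi)$ at most
$$2N\cdot12^r\,(r^2/R)^4\,\varepsilon^{-r}=2\cdot12^r\,r^{8-14r}\le1$$
in modulus. Taking the even part of (7) therefore yields
$$\Big|Q(\phi)+Q(-\phi)-2M_0-\sum_{a,b}m_{a+b}\phi_a\phi_b\Big|\le2. \tag{9}$$
In particular, $\sum m_{a+b}\phi_a\phi_b\ge-2r-4\ge-r^4$ whenever $\|\phi\|=r^2$. That is,
$$I+(m_{a+b})_{a,b=1}^\sigma\succeq0. \tag{10}$$

Let $u_a=1+m_{2a}\ge0$ be the diagonal entries of this matrix, and note that $u_\sigma=1$. For $|t|\le(1+u_a)^{-1/2}$, (9) and $Q\ge-1$ imply $|Q(te_a)|\le2r+4\le4r$. The derivative of $Q(te_a)$ at $t=0$ is $m_a$, so Bernstein's inequality gives
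$$m_a^2\le16r^4(1+u_a),\qquad1\le a\le\sigma. \tag{11}$$

**Step 3: bounding the diagonal.** Choose $a$ to maximize $u_ae^{a^2/\sigma^2}$. There are three cases.

1. If $a=\sigma$, then $u_a=1$.
2. If $1<a<\sigma$, use the principal minor of (10) with indices $a-1$ and $a+1$, together with maximality:
$$(u_a-1)^2=m_{2a}^2\le u_{a-1}u_{a+1}\le u_a^2e^{-2/\sigma^2}.$$
Hence $u_a\le(1-e^{-1/\sigma^2})^{-1}\le1+\sigma^2$.
3. If $a=1<\sigma$, then $u_2\le u_1$. By (11), $(u_1-1)^2=m_2^2\le16r^4(1+u_1)$, so $u_1\le16r^4+3$.

In every case, $u_b\le eu_a\le Cr^4$ for all $b$. By (10), $|m_k|\le Cr^4$ for $2\le k<r$. By (11), the same holds for $k=1$. ∎

### 5.3 Proof of Theorem 1(b)

Since $w_r\ge w_{\bar r}$ and $\bar r\le r^2$, it may be assumed that $r$ is even. If $n<2r^{50r}$, then $n^{1/r}\le r^{51}$, and $p=x_1^d$ suffices because $w_r(p)\ge\operatorname{osc}(p)\ge1$.

Otherwise, let $N_0$ be the largest power of two with $dN_0\le n$. Then $N=dN_0>n/2\ge r^{50r}$. Split $N$ of the variables into blocks $x^1,\dots,x^d$ of size $N_0$. The remaining variables are set to zero throughout. Let $H_0$ be the normalized Sylvester–Hadamard matrix, which is symmetric and orthogonal with entries $\pm N_0^{-1/2}$. Consider the $d$-fold Forrelation form [1],
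$$p(x)=\frac1{N_0}\mathbf 1^\top\operatorname{diag}(x^1)H_0\operatorname{diag}(x^2)\cdots H_0\operatorname{diag}(x^d)\mathbf 1. \tag{12}$$
Placing the factors in the appropriate blocks gives a realization of cost one, so $\gamma(p)\le1$.

Let $H$ have $H_0/d$ in the blocks $(l,l+1)$ and $(l+1,l)$, and zeros elsewhere. This matrix satisfies the hypotheses of Proposition 1. Only index sequences that pass through the blocks in increasing or decreasing order contribute to $M_{d-1}(p)$, and so
$$M_{d-1}(p)=2d^{1-d}.$$

Let $g$ be a decomposition function for $p$ on $\mathcal B$ of degree at most $r$. For $J\subseteq\{1,\dots,d\}$, let $z_J$ be $z$ with the blocks outside $J$ set to zero, and put
$$q_J(z)=g(z_J,-z_{J^c})-g(0,0).$$
On $[0,1]^N$, this polynomial is increasing with values in $[0,w(g)]$. Let $[q_J]$ be the sum of its terms that have degree exactly one in every block. The identity $g(z,z)=p(z)$ implies $p=\sum_J(-1)^{d-|J|}[q_J]$. Therefore some $J$ satisfies
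$$|M_{d-1}([q_J])|\ge(2d)^{-d}. \tag{13}$$

For $s\in[0,1]^d$, let $q^s$ be the multilinear polynomial that agrees on $\{-1,1\}^N$ with
$$z\mapsto q_J\Big(s_1\frac{\mathbf 1+z^1}2,\dots,s_d\frac{\mathbf 1+z^d}2\Big).$$
Multilinear interpolation preserves bounds and monotonicity and does not raise the degree. Hence Proposition 1 applies to $q^s/w(g)$ for every $s$.

The function $s\mapsto M_{d-1}(q^s)$ is a polynomial of degree at most $r$. Its coefficient of $s_1\cdots s_d$ is $2^{-d}M_{d-1}([q_J])$, because $M_{d-1}$ depends only on the homogeneous part of degree $d$. Apply Markov's inequality on $[0,1]$ in each of the $d$ variables. With (13), this gives
$$(4d)^{-d}\le(2r^2)^d\cdot Cr^4\big(r^{50}N^{-1/r}\big)^{d-1}w(g).$$
Since $d\le r$ and $N>n/2$, it follows that $w(g)\ge r^{-Cd}n^{(d-1)/r}$. ∎

**Remark 2.** Monotonicity was used only on pairs with $y\le0\le x$, and in the inequality $g(-\mathbf 1,\mathbf 1)\le g(0,0)$. The bound therefore persists if monotonicity is required only on ordered pairs, as is done in [4].

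## 6 Tightness for Cubic Polynomials

It is natural to ask whether a better construction could replace $\gamma(p)$ by $\operatorname{osc}(p)$ in Theorems 1(a) and 2 for every degree $d$. The following theorem shows that this fails already for $d=3$.

**Theorem 3.** *For every $n\ge48$ there is a nonzero cubic form $p$ in $n$ variables such that, for all $r\ge3$,*
$$w_r(p)\ge\frac{c\,n^{1/4}}{r^9\log^2n}\operatorname{osc}(p).$$

The idea is that the width of a thin box is governed by polynomials that dominate the absolute values of the partial derivatives of $p$. After symmetrization, such a polynomial is almost quadratic on the relevant scale. It then cannot distinguish two distributions with the same second moments. Combining symmetrization with Markov's inequality is a classical technique [14, 15].

*Proof.* Let $K\ge4$ be the largest power of four with $3K^2\le n$, so that $\sqrt K\ge cn^{1/4}$. There are $K\times K$ sign matrices $T_1,\dots,T_K$ such that
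$$\Big\|\sum_kz_kT_k\Big\|\le10\sqrt K\,\|z\|\qquad\text{for all }z\in\mathbb R^K. \tag{14}$$
Indeed, choose the signs at random and take a $\frac16$-net of the unit sphere with at most $13^K$ points. By Hoeffding's inequality, the associated trilinear form exceeds $5\sqrt K$ in modulus at some triple of net points with probability at most $2\cdot13^{3K}e^{-25K/2}<1$. Passing from the net to the sphere costs a factor of two.

Let $E$ be a $K\times K$ Hadamard matrix with entries $\pm1$. The variables are three $K\times K$ matrices $u,v,z$, and any others are set to zero. Let $\hat u_l$ and $\hat v_l$ be the $l$th rows of $Eu/K$ and $Ev/K$, written as column vectors, and define
$$p(u,v,z)=\sum_{l,k}z_{lk}\,\hat u_l^\top T_k\hat v_l.$$
On the cube, $\sum_l\|\hat u_l\|^2\le K$ and $\sum_l\|\hat v_l\|^2\le K$. By (14), $\operatorname{osc}(p)\le20K^2$.

If $K<4r^2$, the claim follows from $w_r(p)\ge\operatorname{osc}(p)$. Assume from now on that $K\ge4r^2$.

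Let $g$ be a decomposition function of degree at most $r$, and put $M=r\,w(g)$. At the diagonal point $((u,v,0),(u,v,0))$, let $s_{lk}(u,v)$ be the derivative of $g$ with respect to $z_{lk}$ in its first argument minus the same derivative in its second argument. The first derivative is nonnegative, the second is nonpositive, and their sum is $\partial p/\partial z_{lk}$. Hence
$$s_{lk}\ge|\hat u_l^\top T_k\hat v_l|,\qquad\sum_{l,k}s_{lk}\le M.$$
The second inequality is Bernstein's inequality for $t\mapsto g((u,v,t\mathbf 1),(u,v,-t\mathbf 1))$.

Let the entries of $u$ and $v$ be independent uniform signs, and fix $(l,k)$ with $\mathbb Es_{lk}\le M/K^2$. The $2K$ coordinates of $\tau=(\hat u_l,\hat v_l)$ are the means of disjoint groups of $K$ independent signs. Given the mean of a group, the conditional expectation of a product of $t$ distinct signs from it is a polynomial of degree at most $t$ in that mean [14]. Thus $\mathbb E[s_{lk}\mid\tau]=S(\tau)$ for a polynomial $S$ of degree at most $r$.

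At each point $y=(y',y'')$ of the grid $\{-1,-1+\frac2K,\dots,1\}^{2K}$,
$$|y'^\top T_ky''|\le S(y)\le M. \tag{15}$$
Every point of $[-1,1]^{2K}$ is within $1/K$ of the grid in the maximum norm. Since $2r^2/K\le\frac12$, Lemma 2 gives $|S|\le2M$ on this cube. Let $S_2$ be the quadratic part of $S$. Taylor's theorem and four applications of Markov's inequality on the line through $0$ and $y$ give
$$\big|\tfrac12(S(y)+S(-y))-S(0)-S_2(y)\big|\le r^8M\|y\|_\infty^4. \tag{16}$$

A second distribution on the grid is now constructed. Let $X$ and $Y$ be standard Gaussian vectors in $\mathbb R^K$, jointly Gaussian with $\mathbb EXY^\top=T_k/(10\sqrt K)$. This is possible by (14). With an independent uniform sign $\chi$, put
$$\tau^*=K^{-1/2}(\operatorname{sign}X,\ \chi\operatorname{sign}Y).$$
This vector lies on the grid because $K$ and $\sqrt K$ are even. The identity $\mathbb E[\operatorname{sign}X_i\operatorname{sign}Y_j]=\frac2\pi\arcsin\mathbb E[X_iY_j]$ and (15) give
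$$\mathbb ES(\tau^*)\ge\frac{2K}\pi\arcsin\frac1{10\sqrt K}\ge\frac{\sqrt K}{5\pi}.$$

Both $\tau$ and $\tau^*$ are symmetric with covariance $I/K$, so $\mathbb ES_2(\tau)=\mathbb ES_2(\tau^*)$. Moreover, $\|\tau^*\|_\infty^4=K^{-2}$, and Hoeffding's inequality gives $\mathbb E\|\tau\|_\infty^4\le CK^{-2}\log^2K$. By (16),
$$\frac{\sqrt K}{5\pi}\le\mathbb ES(\tau)+\frac{Cr^8M\log^2K}{K^2}\le\frac{Cr^9w(g)\log^2K}{K^2}.$$
Since $\operatorname{osc}(p)\le20K^2$, the theorem follows. ∎

## 7 Examples

### 7.1 Example 1: Comparison with earlier constructions

Consider the form (12), whose range has length at most 2. Its coefficients have absolute sum $N_0^{(d-1)/2}$. A decomposition function assembled monomial by monomial, as in [18], therefore has width at least $2N_0^{(d-1)/2}$. For $d=2$, a decomposition function obtained from Jacobian bounds [20] is itself quadratic, so its width is at least $c\sqrt n$ for large $n$ by §5.3. In contrast, the global decomposition function of Theorem 2 has width at most $2\cdot48^d$ for every $n$.

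### 7.2 Example 2: A closed formula for quadratic forms

The constants above were not optimized. They become small if the series is summed and a rational decomposition function is accepted.

Let $p(x)=x^\top Ax\neq0$. By Lemma 1, there is a feasible $\Lambda=\operatorname{diag}(\lambda)\succ0$ in (2) with $\operatorname{tr}\Lambda\le1.79\operatorname{osc}(p)$. Let $0<s<1$, write $m=(x+y)/2$ and $\delta=(x-y)/2$, and define
$$B=\big(I-sA\Lambda^{-1}\operatorname{diag}(\delta)\big)^{-1}A,\qquad g(x,y)=m^\top Bm+\frac{\lambda^\top\delta}s.$$
The inverse exists on $\mathcal B\times\mathcal B$ because $\|\Lambda^{-1/2}A\Lambda^{-1/2}\|\le1$. The matrix $B$ is symmetric and satisfies $\partial B/\partial\delta_i=sBe_ie_i^\top B/\lambda_i$. With $v=Bm$, the requirements of Definition 2 are verified as follows:

1. $g(x,x)=x^\top Ax$;
2. $\partial g/\partial x_i=(\lambda_i+sv_i)^2/(2s\lambda_i)\ge0$; and
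3. $\partial g/\partial y_i=-(\lambda_i-sv_i)^2/(2s\lambda_i)\le0$.

The width is $w(g)=2\operatorname{tr}\Lambda/s$. For $s=0.995$, this is less than $3.6\operatorname{osc}(p)$ in every dimension.

### 7.3 Example 3: Differences of monotone functions

The decomposition functions of Theorem 2 couple their two arguments, and this is necessary. If $g(x,y)=q_1(x)-q_2(y)$ with $q_1,q_2$ increasing, then $w(g)$ is at least the variation of $p$ along any increasing chain [10].

Following the classical example for triangular truncation [13], take
$$p(u,v)=\sum_{i\ne j}\frac{u_iv_j}{i-j},\qquad u,v\in\mathbb R^m.$$
Hilbert's inequality gives $\operatorname{osc}(p)\le2\pi m$. Start at the origin and raise $u_1,v_1,u_2,v_2,\dots$ to 1 in this order. The two steps with index $i$ each change $p$ by $\sum_{j<i}1/j\ge\log i$ in modulus. Hence
$$w(g)\ge2\log m!\ge\frac{\log m-1}\pi\operatorname{osc}(p),$$
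whether or not $q_1$ and $q_2$ are polynomials.

### 7.4 Example 4: Reachable set over-approximation

Consider the system $x[k+1]=f(x[k])+u[k]$ with $\|u[k]\|_\infty\le\delta$. Suppose that $f$ is quadratic, that $f(0)=0$, and that $f$ has Lipschitz constant $L$ on $\mathcal B$ with respect to $\|\cdot\|_\infty$. Each component has a range of length at most $2L$. Theorem 2, applied to each component, gives a global decomposition function $g$ of degree $O(\log n)$ with $\operatorname{Lip}(g)\le C_1L$ for an absolute constant $C_1$.

If $C_1L<1$ and $\delta\le1-C_1L$, then the system
$$\overline x[k+1]=g(\overline x[k],\underline x[k])+\delta\mathbf 1,\qquad\underline x[k+1]=g(\underline x[k],\overline x[k])-\delta\mathbf 1$$
leaves $\mathcal B\times\mathcal B$ invariant and encloses the reachable sets from any initial box in $\mathcal B$. By (4),
$$\limsup_{k\to\infty}\|\overline x[k]-\underline x[k]\|_\infty\le\frac{2\delta}{1-C_1L}.$$
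Neither the condition nor the bound involves $n$.

No such statement holds at a fixed degree $r$. Let $p$ be the quadratic form of Theorem 1(b), and take $f=3e_1p/w_r(p)$. Then $L\le6/w_r(p)$, which tends to zero as $n\to\infty$. Nevertheless, every decomposition function of degree $r$ maps $\mathcal B$ to a box of width at least 3, so it cannot even certify that $\mathcal B$ is invariant.

## 8 Conclusions

The worst-case loss of polynomial decomposition functions for quadratics on a cube was shown to be $n^{1/(2\lceil r/2\rceil)}$, up to a factor polynomial in the degree $r$. One semidefinite program yields a global decomposition function of logarithmic degree whose loss is independent of the dimension. For higher-degree polynomials, the optimal exponent was determined relative to the realization norm. It was also shown that no bounded or polylogarithmic degree gives a bounded loss relative to the true range of all cubics.

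Three questions remain open. The exact exponent relative to the true range is not determined for $d\ge3$. For quadratics, the degree needed for a bounded loss is known only up to a factor of $\log\log n$. Finally, the guarantee (4) for a smaller box involves its width and the size of $p$ on all of $\mathcal B$, so it does not compare the enclosure with the range of $p$ on that smaller box.

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM Journal on Computing*, 47, 2018.

[2] S. Aaronson, A. Ambainis, J. Iraids, M. Kokainis, and J. Smotrovs. Polynomials, quantum query complexity, and Grothendieck's inequality. In *Computational Complexity Conference*, 2016.

[3] M. Abate and S. Coogan. Computing robustly forward invariant sets for mixed-monotone systems. arXiv:2003.05912, 2020.

[4] M. Abate, M. Dutreix, and S. Coogan. Tight decomposition functions for continuous-time mixed-monotone systems with disturbances. *IEEE Control Systems Letters*, 5, 2021.

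[5] J. Agler, J. E. McCarthy, and N. J. Young. Operator monotone functions and Löwner functions of several variables. *Annals of Mathematics*, 176, 2012.

[6] S. Arunachalam, J. Briët, and C. Palazuelos. Quantum query algorithms are completely bounded forms. *SIAM Journal on Computing*, 48, 2019.

[7] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In *ACM Symposium on Theory of Computing*, 2021.

[8] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[9] S. Coogan and M. Arcak. Efficient finite abstraction of mixed monotone systems. In *Hybrid Systems: Computation and Control*, 2015.

[10] J. Fingerhut, L. Koller, and M. Althoff. Training mixed-monotone neural networks for verification without set propagation. arXiv:2610.30853, 2026.

[11] S. Gribling and M. Laurent. Semidefinite programming formulations for the completely bounded norm of a tensor. arXiv:1901.04921, 2019.

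[12] M. Khajenejad and S. Z. Yong. Tight remainder-form decomposition functions with applications to constrained reachability and guaranteed state estimation. arXiv:2103.08638, 2021.

[13] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 2012.

[17] R. Raz and A. Tal. Oracle separation of BQP and PH. In *ACM Symposium on Theory of Computing*, 2019.

[18] A. M. Tahir. On the mixed monotonicity of polynomial functions. arXiv:2312.15517, 2023.

[19] A. Tal. Towards optimal separations between quantum and randomized query complexities. In *IEEE Symposium on Foundations of Computer Science*, 2020.

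[20] L. Yang, O. Mickelin, and N. Ozay. On sufficient conditions for mixed monotonicity. *IEEE Transactions on Automatic Control*, 64, 2019.

[21] L. Yang and N. Ozay. Tight decomposition functions for mixed monotonicity. In *IEEE Conference on Decision and Control*, 2019.
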